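# One-shot causal contextual bandits: minimax regret under arbitrary costs

Claude

*Autonomous unpublished manuscript*

We study the causal contextual bandit problem of Subramanian and Ravindran (2024), in which an agent holds logged data and buys one table of targeted experiments within a budget. Their regret bound requires constant costs, a log that grows with the budget, and a logging policy that tries every action. We remove all three assumptions. We give a new algorithm whose regret, on every causal graph, is bounded by an explicit convex function of the table of sample counts. The main term of this function is a maximum over partitions of the contexts. For a class of graphs that includes their main example, we prove matching lower bounds for requests that do not depend on logged outcomes. This determines the minimax regret up to universal constants at every budget and context distribution, under arbitrary costs for deterministic requests and under convex costs for randomized requests. We also show that, under linear costs and with $K$ actions, the largest advantage of a fully sequential agent is a factor of $\sqrt K$, up to logarithms.

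**KEYWORDS** causal contextual bandits, experimental design, simple regret, minimax lower bounds, sampling costs

## 1 Introduction

Decision policies are often learned from experiments that must be commissioned together, on chosen groups of people and at different prices. A causal graph can reduce the expense, because an experiment on one group may be informative about others.

Subramanian and Ravindran (2024) formalized this problem and proposed an algorithm, CoBA. Their main result (their Theorem 3.1) states that, with probability at least $1-\delta$,

$$Regret\in O\left(\sqrt{\frac{M_{\mathcal C}}{mB-\epsilon}\ln\frac{KM_{\mathcal C}}{\delta}}\right).\tag{1}$$

Here $B$ is the budget, $K$ is the number of actions, $M_{\mathcal C}$ is the number of joint values of all context variables, $m$ is the smallest logging propensity, and $\epsilon=\tilde O(\sqrt B)$. The result rests on three assumptions, which they call (A2): $m>0$, the log has $\Omega(B)$ rows, and costs are constant.

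The proof of Equation 1 uses only the log, so it does not say which experiments are worth buying. The authors leave a bound without (A2) as an open problem. We give such a bound for a new algorithm, and we identify when it is optimal.

### 1.1 Motivating example

A retailer must choose one offer for each of many districts. Response depends on a customer's spending tier, which is recorded in trials but is unavailable at deployment. The mix of tiers in each district is unknown. Past campaigns used a single offer per district, so $m=0$. The price of a trial depends on both the offer and the district.

Trials in cheap districts are informative about expensive ones only if the same tiers occur in both. The retailer must divide the budget before finding out whether they do.

### 1.2 Our framework

Suppose the intermediate variable, here the tier, takes $d$ values. One possible mechanism splits the contexts into $d$ groups and gives each group its own value. Samples can then be pooled within a group and nowhere else.

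Our central observation is that, for every table of samples, these deterministic mechanisms are the worst for pooling, up to a constant factor. The regret therefore has two parts: the cost of learning the mechanism, and the cost of solving $d$ separate bandit problems for the least favorable grouping.

### 1.3 Contributions

1. We prove a regret bound that holds for every graph, cost function and budget, with a log that may be empty or may omit actions (Theorem 3.1). Under (A2), it is at least as strong as Equation 1.
2. We prove matching lower bounds on the *saturated* graphs of Section 2.1.4 (Theorem 3.2). They apply to requests that do not depend on logged outcomes, and hence to all one-shot agents when the log is empty.
3. Under linear costs, we show that on these graphs our regret is within $\tilde O(\sqrt K)$ of that of any sequential agent. A gap of this order does occur (Theorem 3.3).
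4. Under linear costs, we give a polynomial-time design that loses only a factor $O(\sqrt{\ln K})$ against the optimal one (Theorem 3.4).

### 1.4 Related work

Causal bandits were introduced by Lattimore et al. (2016). Subramanian and Ravindran (2022) studied a sequential contextual version with equal costs. Bilodeau et al. (2022) and Abouei et al. (2026) exploit an observed intermediate variable, but their benchmark is a single best arm.

The closest sharp result is due to Shahverdikondori et al. (2026). For unrelated contexts with distribution $p$, unit costs and large budgets, they show that the sequential minimax regret is of order $\sqrt{K/B}\,\|p\|_{2/3}$. Allocation in proportion to $p^{2/3}$ appears earlier in Hu et al. (2024). We allow unknown sharing between contexts, general costs, logged data and small budgets.

Zanette et al. (2021) and Brunskill et al. (2026) construct non-adaptive designs for linear contextual bandits with known features. In our problem, the unknown mechanism plays the role of the features. Maiti et al. (2026) study the value of adaptivity in linear best-arm identification.

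We borrow several tools:

- Our function $\gamma$ is a convex, truncated form of the fixed-count bandit rate of Xiao et al. (2021).
- Switching between two estimators is familiar from off-policy evaluation (Wang et al., 2017).
- Counting the fractional entries of a vertex follows Lenstra et al. (1990).
- Our rounding is a weighted form of that of Srinivasan (2001).
- The lower bounds use Assouad's method (see Tsybakov, 2009).

## 2 Methodology

### 2.1 Problem formalism

Throughout, $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants. For a random variable $\xi$, we write $\|\xi\|_q=(\mathbb E|\xi|^q)^{1/q}$.

#### 2.1.1 Underlying model

A known causal graph $\mathcal G$ contains an action $X$ with $K\ge2$ values, a reward $Y\in\{0,1\}$, main context variables $\mathcal C^A$ and auxiliary context variables $\mathcal C^B$. All variables are finite-valued and observed during learning. No context variable is a descendant of $X$ or $Y$.

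We call a value $a$ of $\mathcal C^A$ a *context*. There are $M$ contexts, with probabilities $p_a>0$. Let $\psi(x,a)=\mathbb E[Y\mid do(x),a]$.

Fix sets $U\subseteq\mathcal C^A$ and $Z\subseteq\mathcal C^B$ such that, in every model on $\mathcal G$,

$$\mathbb E[Y\mid do(x),a,z]=\mu(x,u,z),$$

where $u$ is the value that $a$ assigns to $U$. The main and auxiliary parents of $Y$ are always a valid choice. With $Q(z|a)=\mathbb P(Z=z\mid a)$, we have

$$\psi(x,a)=\sum_zQ(z|a)\,\mu(x,u,z).$$

Both $Q$ and $\mu$ are unknown. Let $d$ be the number of values of $Z$, with $d=1$ if $Z$ is empty. A *block* is the set of contexts that share a value $u$. Let $D$ be $d$ times the number of blocks.

#### 2.1.2 Protocol

The log contains $L_{x,a}$ samples of the pair $(x,a)$. Given the table $\mathbf L$, these are independent draws from $\mathbb P(\mathcal C^B,Y\mid do(x),a)$. This holds for any logging policy of the form $\pi(x|a)$, as in Equation 1. We place no restriction on $\mathbf L$.

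The agent requests a table $\mathbf N$ of further independent samples from the same distributions. The table must be *feasible*:

$$\sum_{x,a}\beta(x,a,N_{x,a})\le B.$$

The cost $\beta$ is any nonnegative function with $\beta(x,a,0)=0$. We call it *convex* if it is convex in its last argument, and *linear* if $\beta(x,a,t)=c_{x,a}t$ with $c_{x,a}>0$. A random request must be feasible with probability one.

A request is *blind* if it depends on the log only through $\mathbf L$.

We write $\mathbf n=\mathbf L+\mathbf N$ and $T_a=\sum_xn_{x,a}$. For a set $S$ of contexts, $\mathbf n(S)\in\mathbb R^K$ has coordinates $n_x(S)=\sum_{a\in S}n_{x,a}$.

#### 2.1.3 Objective

The agent outputs a policy $\hat\phi$ and incurs

$$Regret=\sum_ap_a\,Regret(a),\qquad Regret(a)=\max_x\psi(x,a)-\psi(\hat\phi(a),a).$$

It knows a set $\mathcal P$ containing $p$. This may be a single distribution or the set of all distributions allowed by $\mathcal G$.

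For fixed $\mathbf L$, let $R(B)$ be the minimax expected regret of agents with blind requests, over all models on $\mathcal G$ with $p\in\mathcal P$. Let $R^{\rm det}(B)$ be the same quantity for deterministic blind requests.

#### 2.1.4 Assumptions

Theorem 3.1 needs no further assumption.

For the lower bounds, we assume that $\mathcal G$ is *saturated* at $(U,Z)$. This means that every triple $(p,Q,\mu)$ with $p\in\mathcal P$ is realized by a model on $\mathcal G$ in which the remaining auxiliary variables are fixed, known functions of $(a,z)$. Examples are:

- the main graph of Subramanian and Ravindran (2024), $C_1\to C_0\to Y\leftarrow X$, with or without the edge $C_1\to Y$;
- any graph whose auxiliary variables form a chain $Z_1\to\dots\to Z_k\to Y$, where the parents of $Z_1$ are all of $\mathcal C^A$ and each later $Z_i$ has one parent (take $Z$ to be the smallest variable of the chain, and copy values along the chain);
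- any graph with no auxiliary variables.

### 2.2 Solution approach

#### 2.2.1 Overall idea

The agent chooses its table to protect against the least favorable partition of the contexts. After the data arrive, it has two estimates for each context. One uses only that context's samples, and the other pools samples through $Z$. It keeps the estimate with the smaller error measure.

#### 2.2.2 The optimization problem

Let $q\ge1$ be a confidence parameter. For a nonnegative vector $v$, define

$$s_q(v)=\min_{I\ne\emptyset}\frac{\sum_{x\in I}v_x}{|I|\,(q+\ln|I|)},\qquad \gamma_q(v)=\frac1{\sqrt{1+s_q(v)}},$$

where $I$ ranges over sets of coordinates. Let $h=q+\min\{d,\ln K\}$. Put $\tau_q(t)=(1+t/h)^{-1/2}$ if $d\ge2$, and $\tau_q=0$ if $d=1$.

For a possibly random table $\mathbf n$, the objective is

$$\Psi_{p,q}(\mathbf n)=\sum_ap_a\|\tau_q(T_a)\|_q+\max_{\mathcal S}\sum_{S\in\mathcal S}p(S)\,\|\gamma_q(\mathbf n(S))\|_q.\tag{2}$$

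The maximum is over partitions $\mathcal S$ obtained by splitting each block into at most $d$ parts. For a fixed table, the norms can be dropped.

The function $s_q$ is concave, nondecreasing and homogeneous. Hence $\gamma_q$ is convex and nonincreasing, and

$$\gamma_q(tv)\le t^{-1/2}\gamma_q(v)\qquad(0<t\le1).\tag{3}$$

The functions $\tau_q$ and $\Psi_{p,q}$ have the same three properties. The definition also gives

$$\max_x(1+v_x)^{-1/2}\le\gamma_1(v)\le\sqrt{1+\ln K}\,\max_x(1+v_x)^{-1/2}\qquad(v\in\mathbb R_+^K).\tag{4}$$

We consider the infimum of $\sup_{p\in\mathcal P}\Psi_{p,1}(\mathbf L+\mathbf N)$ over three classes of requests:

- $\Psi^{\rm det}(B)$ is the infimum over fixed feasible tables.
- $\Psi^{\rm rand}(B)$ is the infimum over random feasible tables.
- $\Psi^{\rm frac}(B)$, for convex costs, is the infimum over real tables $\boldsymbol\nu\ge0$ that are feasible when $\beta$ is interpolated linearly. This is a convex program.

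#### 2.2.3 Algorithm

**Algorithm 1 (learning phase).**

1. Minimize $\sup_{p\in\mathcal P}\Psi_{p,q}(\mathbf L+\cdot)$ over one of the three classes.
2. If the solution is a real table $\boldsymbol\nu$, round it as follows.
   - For each entry $i=(x,a)$, let $y_i$ be the fractional part of $\nu_i$. Let $c_i\ge0$ be the slope of its cost on $[\lfloor\nu_i\rfloor,\lfloor\nu_i\rfloor+1]$.
   - While two entries have $y_i,y_j\in(0,1)$, choose a nonzero direction $(\alpha,-\alpha')$ with $\alpha,\alpha'\ge0$ and $c_i\alpha=c_j\alpha'$. Move $(y_i,y_j)$ to one of the two points at which this line leaves $[0,1]^2$, with probabilities that preserve the mean.
   - Set $N_i=\lfloor\nu_i\rfloor+\lfloor y_i\rfloor$.
3. Place the request and merge the returned samples with the log.

**Algorithm 2 (inference phase, for a context $a$ in block $u$).**

1. Let $\tilde\psi(x,a)$ be the mean reward of the samples of $(x,a)$. Let $\hat Q(\cdot|a)$ be the empirical distribution of $Z$ in the $T_a$ samples of $a$.
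2. Let $V_z\in\mathbb N^K$ count, for each action, the samples in block $u$ with $Z=z$. Let $\hat\mu(x,u,z)$ be their mean reward. Empty means are set to $1/2$, and $\hat Q(\cdot|a)$ is uniform if $T_a=0$.
3. Compute $W=\sum_z\hat Q(z|a)\gamma_q(V_z)$.
4. If $W\le\gamma_q(\mathbf n(a))$, return an action maximizing $\sum_z\hat Q(z|a)\hat\mu(x,u,z)$. Otherwise, return one maximizing $\tilde\psi(x,a)$.

Section 3.4 discusses the computation in Step 1 of Algorithm 1.

## 3 Theoretical results

We first bound the regret. We then show that the bound is optimal, compare it with sequential experimentation, and discuss computation.

### 3.1 Regret bound (without additional assumptions)

**Theorem 3.1 (Regret bound).** For every model, every fixed or random $\mathbf L$, every blind request $\mathbf N$ and every integer $q\ge1$, Algorithm 2 satisfies

$$\|Regret\|_q\lesssim\Psi_{p,q}(\mathbf L+\mathbf N).$$

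If the cost is convex and $\mathbf N$ is the rounding of a feasible real table $\boldsymbol\nu$, then $\mathbf N$ is feasible and, given $\mathbf L$,

$$\|Regret\|_q\lesssim\Psi_{p,q}(\mathbf L+\boldsymbol\nu).$$

For $0<\delta<1$ and $q=\lceil\ln(1/\delta)\rceil$, the same bounds hold for $Regret$ itself with probability at least $1-\delta$.

*Proof.* We bound the regret of one context in terms of $Q$, and then remove $Q$ by a convexity argument. We omit the subscript $q$ from $s$, $\gamma$ and $\tau$.

#### 3.1.1 Two concentration facts

Both facts hold for vectors $v$ of any length and for real $q\ge1$.

**(F1)** Let $\xi_x$ be the deviation from its mean of an average of $v_x$ independent $[0,1]$-valued variables, with $|\xi_x|\le1$ if $v_x=0$. Then $\|\max_x|\xi_x|\|_{2q}\lesssim\gamma(v)$.

**(F2)** If a random vector $V\ge0$ satisfies $\mathbb P(V_x<v_x/2)\le2e^{-v_x/8}$ for all $x$, then $\|\gamma(V)\|_{2q}\lesssim\gamma(v)$.

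Neither fact requires independence across $x$. By Chernoff's bound, (F2) applies when each $V_x$ is a sum of independent indicators with mean at least $v_x$.

To prove them, let $s=s(v)$. Both are trivial if $s\le16$, so assume $s>16$. By the definition of $s$, the $k$-th smallest coordinate of $v$ is at least $s(q+\ln k)$.

For (F1), Hoeffding's inequality gives, for $t\ge1$,

$$\mathbb P\big(\sqrt s\max_x|\xi_x|>t\big)\le\sum_k2e^{-2t^2(q+\ln k)}\le4e^{-2qt^2}.$$

Integrating and using $t^{2q-2}\le e^{qt^2}$ gives $\mathbb E(\sqrt s\max_x|\xi_x|)^{2q}\le1+4e^{-q}\le3$.

For (F2), the event $V\ge v/2$ fails with probability at most $\sum_k2e^{-s(q+\ln k)/8}\le4e^{-sq/8}$. By Equation 3, $\|\gamma(V)\|_{2q}\le\sqrt2\gamma(v)+2e^{-s/16}\lesssim\gamma(v)$.

Taking a vector of length one and $h$ in place of $q$ shows that (F2) also holds for $\tau$.

#### 3.1.2 Expression for the regret of one context

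Condition on $\mathbf n$. Since the request is blind, the samples remain independent with their original distributions. Fix a context $a$ in block $u$, and put

$$\gamma_a=\gamma(\mathbf n(a)),\qquad\sigma_a=\sum_zQ(z|a)\,\gamma\Big(\sum_{b\text{ in block }u}Q(z|b)\,\mathbf n(b)\Big).$$

We claim that

$$\|Regret(a)\|_q\lesssim\tau(T_a)+\min\{\gamma_a,\sigma_a\}.\tag{5}$$

This is trivial if $d\ge2$ and $T_a=0$, so we exclude that case.

*The error measure $W$.* We first show that

$$\|W\|_{2q}\lesssim\sigma_a+\tau(T_a).\tag{6}$$

If $d=1$, then $W=\sigma_a$. Otherwise, $W=T_a^{-1}\sum_i\gamma(V_{Z_i})$, where $i$ runs over the samples of $a$.

Fix $j\le2q$ distinct samples $i_1,\dots,i_j$ of $a$, and let $V'_z$ be the counts with these samples removed. Then $s(V'_z)\le s(V_z)\le s(V'_z)+2$, so

$$\gamma(V_z)\le\gamma(V'_z)\le\sqrt3\,\gamma(V_z).$$

The counts $V'$ are independent of $Z_{i_1},\dots,Z_{i_j}$. Hölder's inequality therefore gives

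$$\mathbb E\prod_{l\le j}\gamma(V_{Z_{i_l}})\le\sum_{z_1,\dots,z_j}\prod_{l\le j}Q(z_l|a)\|\gamma(V'_{z_l})\|_{2q}\le\bar\sigma^{\,j},$$

where $\bar\sigma=\sqrt3\sum_zQ(z|a)\|\gamma(V_z)\|_{2q}$. By (F2), $\bar\sigma\lesssim\sigma_a$.

Now expand $W^{2q}$ as an average over $2q$ independent uniform indices, and bound each repeated factor by 1. Reveal the indices in order. A new index contributes a factor $\bar\sigma$. A repeated index contributes 1, and has conditional probability at most $2q/T_a$. Hence

$$\mathbb EW^{2q}\le(\bar\sigma+2q/T_a)^{2q}.$$

Since $W\le1$ and $\min\{1,2q/T_a\}\lesssim\tau(T_a)$, Equation 6 follows.

*The estimation errors.* Define

$$\begin{aligned}E_1&=\max_x|\tilde\psi(x,a)-\psi(x,a)|,\\E_2&=\sum_z\hat Q(z|a)\max_x|\hat\mu(x,u,z)-\mu(x,u,z)|,\\E_3&=\max_x\Big|\sum_z\big(\hat Q(z|a)-Q(z|a)\big)\mu(x,u,z)\Big|.\end{aligned}$$

Then

$$Regret(a)\le2E_1\mathbf 1\{W>\gamma_a\}+2E_2\mathbf 1\{W\le\gamma_a\}+2E_3.$$

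For the first term, (F1) and the Cauchy–Schwarz and Markov inequalities give

$$\|E_1\mathbf 1\{W>\gamma_a\}\|_q\lesssim\gamma_a\,\mathbb P(W>\gamma_a)^{1/(2q)}\le\min\{\gamma_a,\|W\|_{2q}\}.$$

For the second term, condition on all observed values of $Z$, which determine $W$. By (F1) and Minkowski's inequality, the conditional $q$-norm of $E_2$ is $\lesssim W$. Thus

$$\|E_2\mathbf 1\{W\le\gamma_a\}\|_q\lesssim\min\{\gamma_a,\|W\|_q\}.$$

The error $E_3$ vanishes if $d=1$. Otherwise, it is a maximum of $K$ deviations of averages of $T_a$ variables. It is also at most $\max_A|\hat Q(A|a)-Q(A|a)|$, which is a maximum of $2^d$ such deviations. Applying (F1) to both gives $\|E_3\|_q\lesssim\tau(T_a)$.

These three bounds and Equation 6 prove Equation 5.

#### 3.1.3 From mechanisms to partitions

We now let $\mathbf n$ be random. Fix a block. For a vector $w\ge0$ indexed by its contexts, define

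$$g(w)=\Big\|\gamma\Big(\sum_bw_b\,\mathbf n(b)\Big)\Big\|_q,\qquad F(w)=(p\cdot w)\,g(w).$$

The function $g$ is convex and nonincreasing. Monotonicity gives $F(w+w')\le F(w)+F(w')$, and Equation 3 gives $F(tw)\le F(w)$ for $0\le t\le1$.

Let $\Phi$ be the maximum of $\sum_SF(\mathbf 1_S)$ over partitions of the block into at most $d$ parts. We claim that, for every $Q$,

$$\sum_{a\text{ in the block}}p_a\min\Big\{g(\mathbf 1_a),\ \sum_zQ(z|a)\,g\big(Q(z|\cdot)\big)\Big\}\le5\Phi.\tag{7}$$

This is immediate for $d=1$, so let $d\ge2$. Any $d-1$ disjoint sets have total $F$-value at most $\Phi$, because their complement completes a partition. Hence any $d$ disjoint sets have total value at most $2\Phi$.

Let $H$ consist of the $d-1$ contexts with the largest values $F(\mathbf 1_a)$, or of the whole block if it is smaller. Using the first entry of the minimum, $H$ contributes at most $\Phi$ to Equation 7. Every context in the remaining set $H^c$ has $F(\mathbf 1_a)\le\Phi/(d-1)$.

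Using the second entry and the monotonicity of $g$, the set $H^c$ contributes at most $\sum_zF(w^0_z)$, where $w^0_z$ is $Q(z|\cdot)$ restricted to $H^c$. Consider the polytope of nonnegative arrays $(w_{z,a})_{a\in H^c}$ with

$$\sum_zw_{z,a}=1\quad\text{for all }a,\qquad p\cdot w_z=p\cdot w_z^0\quad\text{for all }z.$$

The factors $p\cdot w_z$ are constant on this polytope. So $\sum_zF(w_z)$ is convex there, and is maximized at a vertex $w$.

The equality constraints have rank at most $|H^c|+d-1$, so $w$ has at most that many nonzero entries. Every context has at least one. The contexts with two or more therefore have at most $2(d-1)$ nonzero entries in total. Each other context has a single entry, equal to 1, and these contexts form disjoint sets $S_z$. By subadditivity,

$$\sum_zF(w_z)\le\sum_zF(\mathbf 1_{S_z})+2(d-1)\frac{\Phi}{d-1}\le4\Phi.$$

This proves Equation 7.

#### 3.1.4 Final bound

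Take the $q$-norm of Equation 5 over $\mathbf n$, multiply by $p_a$ and sum. Minkowski's inequality and Equation 7, applied to each block, give the first claim of the theorem.

We turn to the rounding. Each move preserves the cost and makes one more entry integral. Rounding down the last fractional entry cannot increase the cost. So $\mathbf N$ is feasible.

Let $J$ be any set of entries. The function $\prod_{i\in J}(1-y_i/2)$ is concave along each direction $(\alpha,-\alpha')$, so its expectation does not increase during a move. The final step at most doubles it. Put $V=\sum_{i\in J}(L_i+N_i)$ and $v=\sum_{i\in J}(L_i+\nu_i)$. We obtain $\mathbb E\,2^{-V}\le2e^{-v/2}$, and hence

$$\mathbb P(V<v/2)\le2\cdot2^{v/2}e^{-v/2}\le2e^{-v/8}.$$

Applying (F2) to each term of Equation 2 gives $\Psi_{p,q}(\mathbf L+\mathbf N)\lesssim\Psi_{p,q}(\mathbf L+\boldsymbol\nu)$.

Finally, Markov's inequality gives $\mathbb P(Regret>e\|Regret\|_q)\le e^{-q}$. ∎

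#### 3.1.5 Discussion

*Under (A2).* Suppose the log has $n_L$ independent rows and smallest propensity $m>0$. The logged count of action $x$ in a set $S$ is binomial with mean at least $mn_Lp(S)$. The logged count of context $a$ has mean $n_Lp_a$. By (F2) and the Cauchy–Schwarz inequality, any blind request gives

$$Regret\lesssim\sqrt{\frac{(M+D/m)\ln(K/\delta)}{n_L}}$$

with probability at least $1-\delta$. Since $M,D\le M_{\mathcal C}$, this implies the bound in Equation 1. On the graph $C_1\to C_0\to Y$, it replaces the product $Md/m$ by the sum $M+d/m$. The unsimplified bound of Subramanian and Ravindran is also expressed through parent sets, so the main gain lies outside (A2).

*Without a log.* With unit costs and known $p$, the table $\nu_{x,a}=Bp_a/K$ gives

$$Regret\lesssim\sqrt{\frac{(M+KD)\ln(K/\delta)}{B}}\tag{8}$$

with probability at least $1-\delta$. Equation 1 gives no guarantee in this case.

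*Estimating $p$.* The agent may design for the empirical distribution $\hat p$ of the logged contexts, which is still a blind request. The function $\Psi_{p,1}$ is monotone and sublinear in $p$, and is at most $2\sum_ap_a$. The true objective of a minimizer for $\hat p$ is therefore at most

$$4\inf\Psi_{p,1}+2\sum_a(p_a-2\hat p_a)_++4\sum_a(\hat p_a-2p_a)_+.$$

By $(y-t)_+\le y^2/(4t)$, the last two terms have total expectation at most $3M/n_L$. This needs no condition on the logging propensities.

### 3.2 Optimality

From now on, $q=1$ and $\mathbf L$ is fixed.

**Theorem 3.2 (Minimax regret).** Let $\mathcal G$ be saturated. The following hold for every $\mathbf L$, $\mathcal P$ and $B\ge0$.

(a) For every cost function, $R^{\rm det}(B)\asymp\Psi^{\rm det}(B)$.

(b) For every convex cost function, $R(B)\asymp\Psi^{\rm frac}(B)$.

(c) For every cost function, $\Psi^{\rm rand}(\kappa B)\lesssim R(B)\lesssim\Psi^{\rm rand}(B)$, where $\kappa=2+\lceil3\log_2K\rceil$.

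*Proof.* The upper bounds follow from Theorem 3.1. For the lower bounds, fix $p\in\mathcal P$ and an agent with a blind request. The distribution of its table $\mathbf n$ does not depend on the model. Let $\rho$ be its worst-case expected regret.

For $\Delta\le1/8$, the Kullback–Leibler divergence between coins with means $1/2\pm\Delta$ is at most $18\Delta^2$. By Pinsker's inequality, the total variation distance after $t$ tosses is at most $3\Delta\sqrt t$.

#### 3.2.1 Lower bound for the partition term

Fix a partition $\mathcal S$ as in Equation 2. Let $Z$ be the label, within its block, of the part containing $a$. Each part $S$ is then a separate $K$-armed Bernoulli bandit with random sample counts $V=\mathbf n(S)$.

Let $b_S$ be the supremum, over priors on the arm means, of the Bayes regret of this bandit. Under independent priors, the data from other parts carry no information about $S$. Hence

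$$\rho\ge\sum_{S\in\mathcal S}p(S)\,b_S.\tag{9}$$

We need two lower bounds on $b_S$. First, give arm $x$ the mean $1/2\pm\Delta$ with a uniform sign, where $\Delta=1/(8\sqrt{1+t})$. Give all other arms the mean $1/2$. Whenever $V_x\le t$, any guess of the sign fails with probability at least $1/4$. So

$$b_S\gtrsim\frac{\mathbb P(V_x\le t)}{\sqrt{1+t}}\qquad\text{for all }x\text{ and }t\ge0.\tag{10}$$

Second, let $\tilde v_x$ be the least integer with $\mathbb P(V_x\le\tilde v_x)\ge1/2$. We claim that

$$b_S\gtrsim\gamma(\tilde v).\tag{11}$$

Let $I$ attain the minimum in $s(\tilde v)$. Put $k=|I|$ and $t=2s(\tilde v)(1+\ln k)$. The set $I'=\{x\in I:\tilde v_x\le t\}$ has at least $k/2$ elements. If $k\le3000$, Equation 10 for any $x\in I'$ proves the claim.

Otherwise, put $\Delta=\gamma(\tilde v)/4$. Let $\mathbb P_0$ give every arm the mean $1/2$, and let $\mathbb P_x$ raise the mean of arm $x$ by $\Delta$. Given counts with $V_x\le t$, the likelihood ratio of $\mathbb P_x$ to $\mathbb P_0$ has second moment $(1+4\Delta^2)^{V_x}\le\sqrt{ek}$. For any recommendation $\hat x$ and any $x\in I'$, the Cauchy–Schwarz inequality gives

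$$\mathbb P_x(\hat x=x)\le\tfrac12+(ek)^{1/4}\sqrt{\mathbb P_0(\hat x=x)}.$$

The average of the right side over $I'$ is at most $\frac12+(ek)^{1/4}\sqrt{2/k}\le\frac34$. Thus $b_S\ge\Delta/4$, which proves Equation 11.

#### 3.2.2 Lower bound for the mechanism term

The first term of Equation 2 vanishes if $d=1$, so let $d\ge2$. Put $r=\min\{\lfloor d/2\rfloor,\lfloor\log_2K\rfloor\}$, so that $h\le4r$.

Label $2r$ values of $Z$ as $(j,\varsigma)$, with $j\le r$ and $\varsigma=\pm1$. Label the actions by vectors $\omega(x)\in\{\pm1\}^r$ so that every vector occurs. For each context, choose $t_a\ge0$, put $\Delta_a=\frac14\sqrt{r/(r+t_a)}$, and draw $\theta_a\in\{\pm1\}^r$ uniformly and independently. Set

$$\mu(x,u,(j,\varsigma))=\frac{1+\varsigma\,\omega_j(x)}2,\qquad Q((j,\varsigma)|a)=\frac{1+\varsigma\,\theta_{a,j}\Delta_a}{2r}.$$

Then $Regret(a)$ equals $\Delta_a/r$ times the Hamming distance between $\omega(\hat\phi(a))$ and $\theta_a$.

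Flipping $\theta_{a,j}$ affects only the samples of $a$, each with divergence at most $4\Delta_a^2/r$. Whenever $T_a\le t_a$, the total divergence is at most $1/4$, so each coordinate is guessed wrongly with probability at least $1/4$. Optimizing each $t_a$ gives

$$\rho\gtrsim\sum_ap_ab_a,\qquad b_a=\sup_{t\ge0}\tau(t)\,\mathbb P(T_a\le t).\tag{12}$$

#### 3.2.3 Final bound

In each case, we exhibit a request that does not depend on $p$ and whose objective is $\lesssim\rho$.

(a) If $\mathbf N$ is deterministic, then $\tilde v=\mathbf n(S)$ and $b_a=\tau(T_a)$. Equations 9, 11 and 12 give $\rho\gtrsim\Psi_{p,1}(\mathbf n)$.

(b) By Jensen's inequality, $\boldsymbol\nu=\mathbb E\mathbf N$ is feasible. By Markov's inequality, $\tilde v\le2\,\mathbb E\mathbf n(S)$ and $b_a\ge\tau(2\,\mathbb ET_a)/2$. Equation 3 then gives $\rho\gtrsim\Psi_{p,1}(\mathbf L+\boldsymbol\nu)$.

(c) Let $\mathbf N^*$ be the entrywise maximum of $\kappa$ independent copies of $\mathbf N$, and put $\mathbf n^*=\mathbf L+\mathbf N^*$. Since $\beta\ge0$, this request costs at most $\kappa B$.

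If a variable $\xi\ge0$ satisfies $\mathbb P(\xi\ge y)\le b/y$ for all $y>0$, then the minimum of two independent copies has mean at most $\int_0^\infty\min\{1,b^2/y^2\}\,dy=2b$. Applied to $\tau(T_a)$, this gives $\mathbb E\,\tau(T_a^*)\le2b_a$.

Now fix a part $S$. With probability at least $1-K2^{2-\kappa}\ge1-K^{-2}$, the coordinatewise maximum of the first $\kappa-2$ copies of $V$ is at least $\tilde v$. On this event, $\gamma(\mathbf n^*(S))\lesssim b_S$ by Equation 11.

Let $V'$ be the maximum of the last two copies, which is independent of this event. Equation 10 and the preceding observation give $\mathbb E(1+V'_x)^{-1/2}\lesssim b_S$ for each $x$. By Equation 4, $\mathbb E\,\gamma(V')\lesssim K^2b_S$. Combining the two cases gives $\mathbb E\,\gamma(\mathbf n^*(S))\lesssim b_S$. Equations 9 and 12 now give $\Psi_{p,1}(\mathbf n^*)\lesssim\rho$. ∎

#### 3.2.4 Discussion

Consider one block, $d\ge2$, unit costs, an empty log, and known probabilities $p_1\ge p_2\ge\cdots$.

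*Randomization matters.* Suppose $p$ is uniform and $B\le KM/2$. Any fixed table leaves some action unsampled in at least half of the contexts. Taking these contexts as one part gives $\Psi^{\rm det}(B)\ge1/2$. Every deterministic request therefore has constant worst-case regret, including CoBA with a deterministic solver. By Equation 8, a randomized request needs a budget of order only $(M+Kd)\ln K$.

*A closed form.* Write $\|w\|_{2/3}=(\sum_iw_i^{2/3})^{3/2}$ for a vector $w\ge0$, and let $p_{>d}=\sum_{a>d}p_a$. For $B\ge Mh+dK(1+\ln K)$,

$$R(B)\asymp\sqrt{\frac hB}\,\|p\|_{2/3}+\sqrt{\frac{K\ln K}B}\Big(\|(p_a)_{a\le d}\|_{2/3}+\sqrt d\;p_{>d}\Big).$$

For the upper bound, treat all actions equally and divide the budget into thirds. Allocate these in proportion to $p_a^{2/3}$ on all contexts, to $p_a^{2/3}$ on $a\le d$, and to $p_a$ on $a>d$. Then apply the subadditivity of $F$ and the Cauchy–Schwarz inequality.

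For the lower bound, Hölder's inequality gives the first term. Taking $I$ to be all actions, it also gives $\sqrt{K\ln K/B}\,\|(p(S))_{S\in\mathcal S}\|_{2/3}$ for each partition. A partition that separates the first $d$ contexts suffices unless $p_{>d}>0$ and $p_d\le p_{>d}/(2d)$. In that case, the remaining contexts can also be split greedily into $d$ parts of mass at least $p_{>d}/(2d)$.

When $d\ge M$, the formula is the rate of Shahverdikondori et al. (2026) multiplied by $\sqrt{\ln K}$. For smaller $d$, it measures how much the graph saves.

### 3.3 The price of acting in one shot

A *sequential* agent reads the whole log and buys samples one at a time, using all earlier outcomes. Let $R^{\rm seq}(B)$ be the minimax expected regret of such agents. They include the one-shot agents whose requests are not blind.

**Theorem 3.3 (Comparison with sequential agents).** Let $\mathcal G$ be saturated with $d\ge2$. Let $p$ be known, the cost linear and $B>0$. Put

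$$\ell=\ln\Big(2+M\,\frac{\max p_a}{\min p_a}\,\frac{\max c_{x,a}}{\min c_{x,a}}\,(1+\max L_{x,a})\Big).$$

Then

$$R^{\rm seq}(B)\le R(B)\lesssim\sqrt{K\ln K}\;\ell^6\,R^{\rm seq}(B).$$

For infinitely many $K$, there is an instance with $d=2$, an empty log and $\ell\lesssim\ln K$ in which $R(B)\gtrsim\sqrt{K/\ln K}\,R^{\rm seq}(B)$.

*Proof.* The first inequality is immediate. Fix $\rho>R^{\rm seq}(B)$, and change the unit of cost so that $B=\rho$. Define

$$\lambda(w,l,c)=\min\big\{w/\sqrt{1+l},\ w^{2/3}c^{1/3}\big\}.$$

#### 3.3.1 Lower bound for sequential agents

Consider a family of models indexed by independent uniform signs $\theta_j$, with the following structure.

- The sign $\theta_j$ affects only samples from a set $J_j$ of context-action pairs, through a coin with mean $1/2+\theta_j\Delta_j$. The sets $J_j$ are disjoint.
- Each $j$ has its own set of contexts, of mass $w_j$. In each of them, the recommended action amounts to a guess of $\theta_j$, and a wrong guess loses $\Delta_j$.

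Let $l_j$ be the number of logged samples in $J_j$, and let $c_j$ be the least unit cost there. Put $\lambda_j=\lambda(w_j,l_j,c_j)$ and choose $\Delta_j=\lambda_j/(8w_j)$. Then $\Delta_j\sqrt{1+l_j}\le1/8$ and $w_j\Delta_j^3\le c_j/512$.

Take a sequential agent with worst-case regret at most $\rho$. Let $t_j$ be its expected number of purchases in $J_j$ under the prior, so that $\sum_jc_jt_j\le\rho$. The divergence decomposition (Lattimore and Szepesvári, 2020, Lemma 15.1) writes the divergence between two models as the sum of per-sample divergences weighted by expected counts. Together with the inequalities of Pinsker and Jensen, it gives

$$\rho\ge\sum_j\frac{w_j\Delta_j}2\Big(1-3\Delta_j\sqrt{l_j+t_j}\Big)\ge\sum_j\Big(\frac{\lambda_j}{32}-\frac{9c_jt_j}{512}\Big).$$

The second step uses $3\Delta\sqrt t\le\frac18+18\Delta^2t$. Hence $\sum_j\lambda_j\le33\rho$. We apply this to two families.

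In the first family, $Z$ is a coin with mean $1/2+\theta_a\Delta_a$ in context $a$. One action pays $Z$, and the others pay a fair coin. This gives

$$\sum_a\lambda_a\le33\rho,\qquad\lambda_a=\lambda\Big(p_a,\sum_xL_{x,a},\min_xc_{x,a}\Big).$$

In the second family, each block contains at most $d-1$ disjoint nonempty sets $S_j$, each with an action $x_j$. The variable $Z$ labels these sets and their complement. Action $x_j$ has mean $1/2+\theta_j\Delta_j$ on $S_j$, and all other means are $1/2$. This gives

$$\sum_u\Lambda_u\le33\rho,\qquad\Lambda_u=\max\sum_j\lambda\Big(p(S_j),\sum_{a\in S_j}L_{x_j,a},\min_{a\in S_j}c_{x_j,a}\Big),$$

where the maximum is over all such choices in block $u$.

#### 3.3.2 Constructing a blind request

For each context $a$, spend $\lambda_a$ on its cheapest action. By the definition of $\lambda$, this ensures $p_a(1+T_a)^{-1/2}\le\lambda_a$. The first term of Equation 2 is then $\lesssim\sqrt{\ln K}\,\rho$.

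The *type* of a pair $(x,a)$ is the triple $(\bar p,\bar c,\bar l)$ obtained by rounding $p_a$, $c_{x,a}$ and $L_{x,a}$ down to powers of two, with $\bar l=0$ if $L_{x,a}=0$. There are $O(\ell^3)$ types. A *class* is the set of contexts in one block that have a given type for a given action.

On each nonempty class in block $u$, spend $\Lambda_u$ on the corresponding action, divided equally among its contexts. The resulting real table $\boldsymbol\nu$ has total cost $\lesssim K\ell^3\rho$. Put $\mathbf n=\mathbf L+\boldsymbol\nu$.

Take at most $d-1$ disjoint sets $S_j$ in block $u$, with actions $x_j$. We show that

$$\sum_j\frac{p(S_j)}{\sqrt{1+n_{x_j}(S_j)}}\lesssim\ell^4\Lambda_u.\tag{13}$$

Split each $S_j$ into pieces according to the type of $(x_j,a)$. This can only increase the left side. Group the pieces by type and by size, with sizes in $[k,2k)$ for $k$ a power of two. There are $O(\ell^4)$ groups.

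Fix a group with $r\le d-1$ pieces and type $(\bar p,\bar c,\bar l)$. Among the classes from which its pieces were taken, let the largest have size $k_{\max}$. Put $k'=\max\{k,\lfloor k_{\max}/r\rfloor\}$.

There are $r$ disjoint sets of size $k'$, each of this type for some action. If $k'=k$, take subsets of the pieces. Otherwise, take subsets of the largest class. The definition of $\Lambda_u$ therefore gives

$$\min\{A_1,A_2\}\lesssim\Lambda_u,\qquad A_1=\frac{r\bar pk'}{\sqrt{1+\bar lk'}},\quad A_2=r(\bar pk')^{2/3}\bar c^{1/3}.$$

Each piece has mass at most $4\bar pk$ and at least $\bar lk$ logged samples. Since $k_{\max}\le2rk'$, it also receives at least $k\Lambda_u/(4rk'\bar c)$ purchased samples. The group thus contributes at most

$$\min\big\{4A_1,\ 8A_2^{3/2}\Lambda_u^{-1/2}\big\}\lesssim\Lambda_u,$$

which proves Equation 13.

A partition into $d$ parts is a union of two families of at most $d-1$ sets. Equations 4 and 13 now give $\Psi_{p,1}(\mathbf L+\boldsymbol\nu)\lesssim\sqrt{\ln K}\,\ell^4\rho$. Dividing $\boldsymbol\nu$ by $O(K\ell^3)$ makes it feasible. By Equation 3, this multiplies the objective by $O(\sqrt{K\ell^3})$. Theorem 3.1 and the limit $\rho\downarrow R^{\rm seq}(B)$ give the stated upper bound.

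#### 3.3.3 An instance with a large gap

Use the graph $C_1\to C_0\to Y\leftarrow X$ with $C_0$ binary. For large $k$, let the contexts be uniform on $\mathbb F_2^k$, and let the actions be its $K=2^k-1$ nonzero vectors. Set $B=K$. A sample costs 1 if $x\cdot a=1$. Otherwise it costs $K^{-6}$, and we call the pair cheap.

In any feasible real table, some action $x$ has total count at most 1 on $\{a:x\cdot a=1\}$. Partitioning by $x\cdot a$ gives $\Psi^{\rm frac}(B)\ge2^{-3/2}$. By Theorem 3.2, $R(B)\gtrsim1$.

We now describe an agent that uses two shots. It first buys $K^4$ samples of every cheap pair, at total cost at most 1. Every context has a cheap action. By Hoeffding's inequality, with probability at least $1-1/K$, the estimate $\hat Q$ is within $1/K$ of $Q$ in every entry. Condition on first-shot data for which this holds. Put

$$r_z=\sum_ap_aQ(z|a),\qquad r_{x,z}=\sum_{a:\,x\cdot a=0}p_aQ(z|a),$$

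and define $\hat r_z$ and $\hat r_{x,z}$ from $\hat Q$ in the same way.

The numbers $2\hat r_{x,z}-\hat r_z$ are Fourier coefficients of $\hat Q(z|\cdot)$. By Parseval's identity, their squares sum to at most $\hat r_z$. So at most $4/\hat r_z$ actions have $\hat r_{x,z}<\hat r_z/4$.

In the second shot, for each $z$ with $\hat r_z\ge K^{-1/2}$, the agent samples each of these exceptional actions at $\lfloor K\hat r_z/16\rfloor$ independent uniform contexts. It also repeats the cheap purchase. The two shots always cost at most $2+K/2\le B$.

For each such $z$, every action has $\gtrsim Kr_z^2$ expected second-shot samples with $Z=z$. For the non-exceptional actions, these come from the cheap pairs. Let $\hat\mu$ be the second-shot means. By (F1) and (F2),

$$r_z\,\mathbb E\max_x|\hat\mu(x,z)-\mu(x,z)|\lesssim\sqrt{\ln K/K}.$$

Any other $z$ has $r_z\le2K^{-1/2}$. Maximizing $\sum_z\hat Q(z|a)\hat\mu(x,z)$ therefore gives expected regret $\lesssim\sqrt{\ln K/K}$. ∎

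The same example works with unit costs if the two cheap purchases are supplied as the log. So the restriction to blind requests in Theorem 3.2 cannot be dropped for arbitrary logs.

### 3.4 Solving the optimization problem

Equation 2 involves exponentially many partitions when $d\ge2$. The next result avoids enumerating them.

**Theorem 3.4 (Efficient design).** Let $p$ be known, the cost linear, $d\ge2$ and $B>0$. A feasible real table with $\Psi_{p,1}(\mathbf L+\boldsymbol\nu)\lesssim\sqrt{\ln K}\,\Psi^{\rm frac}(B)$ can be found with a number of real arithmetic operations polynomial in $K$, $M$, $d$ and the input length.

*Proof.* Let $\Psi^\circ(\boldsymbol\nu)$ be the first term of Equation 2 plus, for each block, the maximum of the left side of Equation 13. By Equation 4,

$$\Psi^\circ(\boldsymbol\nu)\le\Psi_{p,1}(\mathbf L+\boldsymbol\nu)\le2\sqrt{1+\ln K}\,\Psi^\circ(\boldsymbol\nu).$$

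It suffices to minimize $\Psi^\circ$ up to a constant factor.

Fix $\boldsymbol\nu$ and a block. An *item* is a triple $(S,x,i)$ with $1+n_x(S)\le4^i$. Only polynomially many integers $i\ge0$ matter. The *coverage* of a family of items is

$$\sum_ap_a\max\{2^{-i}:(S,x,i)\text{ is in the family and }a\in S\},$$

where an empty maximum is zero. The best coverage by $d-1$ items is at least half of the block's maximum. Conversely, assigning each context to its best item produces disjoint sets for which the left side of Equation 13 is at least the coverage.

Coverage is monotone and submodular. For fixed $(x,i)$, maximizing its increment is a knapsack problem, which has a polynomial-time $1/2$-approximation. As in Nemhauser et al. (1978), each greedy step then closes at least a fraction $1/(2(d-1))$ of the remaining gap. After $d-1$ steps, we have a fraction $1-e^{-1/2}$ of the best coverage. The selected sets define an explicit convex function $f_{\boldsymbol\nu}\le\Psi^\circ$ with $f_{\boldsymbol\nu}(\boldsymbol\nu)\ge\Psi^\circ(\boldsymbol\nu)/6$.

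Run the ellipsoid method (Grötschel et al., 1988) on the feasible simplex $\mathcal F$. At a feasible center $\boldsymbol\nu$, cut with the gradient of $f_{\boldsymbol\nu}$. At an infeasible center, cut with a violated constraint.

Let $\boldsymbol\nu^*$ minimize $\Psi^\circ$. The set $(\boldsymbol\nu^*+\mathcal F)/2$ occupies a fraction $2^{-KM}$ of $\mathcal F$, and $\Psi^\circ\le\sqrt2\,\Psi^\circ(\boldsymbol\nu^*)$ on it. Within polynomially many steps, a gradient cut removes a point $\boldsymbol\nu'$ of this set. At that step,

$$f_{\boldsymbol\nu}(\boldsymbol\nu)\le f_{\boldsymbol\nu}(\boldsymbol\nu')\le\sqrt2\,\Psi^\circ(\boldsymbol\nu^*).$$

The feasible center with the smallest value $f_{\boldsymbol\nu}(\boldsymbol\nu)$ is therefore within a factor $6\sqrt2$ of optimal. ∎

## 4 Discussion and conclusion

We gave a regret bound for one-shot causal contextual bandits that needs none of the assumptions (A2) and accounts for every logged or purchased sample. On saturated graphs, one function of the sample counts describes the minimax regret of blind requests. It also shows that randomizing the request can be essential, and that with unequal costs a second shot can reduce the regret by a factor of nearly $\sqrt K$.

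The optimality results have three limits:

- On graphs that are not saturated, Theorem 3.1 remains valid but may be loose, because it does not use any further factorization of $Q$.
- For randomized requests under non-convex costs, the two bounds differ by a factor $O(\ln K)$ in the budget.
- For one-shot agents that use logged outcomes to choose their request, we have only the comparison in Theorem 3.3. Their exact minimax regret remains open.
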